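\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\Xm}{{\bf X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\est}{\mathrm{est}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An Approximation Scheme for FemtoCaching with Common Popularity and Path-Loss Delays in Bounded Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a FemtoCaching network, helpers with limited storage serve nearby users, and files must be placed so that the expected downloading delay is small. The standard algorithms guarantee a constant fraction of the best possible time saving, which gives no approximation ratio for the delay itself. We give a deterministic polynomial-time approximation scheme for the minimum delay of uncoded placement under three assumptions. The network lies in a space of bounded doubling dimension, such as the plane. The delay of each user is a nondecreasing function of distance that grows with a bounded exponent. The users share one arbitrary popularity distribution, or reweight it over a bounded number of genres. The library size, the cache sizes and the helper density are unrestricted, and no cache is overfilled. Unless P $=$ NP, none of the three bounds can be removed. For delay functions with no bound on the exponent, such as a sharp transmission range, we obtain a $1-\epsilon$ fraction of the best saving possible when all distances are multiplied by $1+\epsilon$. Without this dilation, maximizing the saving is APX-hard in three dimensions. The degree of our polynomial running time is large and depends on $\epsilon$.
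\end{abstract}

\section{Introduction}

Small cells can carry far more video traffic than their backhaul links can supply. The FemtoCaching architecture of Shanmugam, Golrezaei, Dimakis, Molisch and Caire \cite{femto} closes this gap by storing popular files at the access points, called \emph{helpers}. A user fetches a file from the fastest helper that holds it, and falls back on a slow base station (BS) if there is none. Since neighboring helpers serve overlapping sets of users, their caches have to be filled jointly.

The goal set in \cite{femto} is to minimize the expected downloading delay. That paper proves the uncoded problem NP-hard and approximates the complementary objective, the time \emph{saved} relative to a system without helpers. Two questions remain. The first concerns the delay. If the best placement saves 99\% of the downloading time, a guarantee of $1-1/e$ on the saving allows 37 times the optimal delay. The second concerns the topology. The analysis in \cite{femto} allows any bipartite graph between helpers and users, whereas the links of a wireless network are governed largely by distance. One would like to know whether a constant loss is really necessary in such networks.

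We show that it is not. When the dimension and the path-loss exponent are bounded and the users have a common popularity distribution, the minimum delay can be approximated within any factor $1+\epsilon$ in polynomial time. Common popularity is an assumption of \cite{femto} that its algorithms never use. Here it is decisive: with arbitrary user-dependent demands, the same problem is APX-hard on a line.

\subsection{Prior Work}

For the saving, \cite{femto} obtains the ratio $1/2$ by a greedy algorithm and $1-1/e$ from \cite{ccpv}. When all helper links have the same rate and each user reaches at most $d$ helpers, it obtains $1-(1-1/d)^d$ by pipage rounding \cite{pipage}. In a related model, Ioannidis and Yeh \cite{iy} raise the question of guarantees on the cost in place of the saving. Geometric caching has been studied through independent random placement \cite{bg} and through local updates \cite{ags}.

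When the delay is proportional to a metric distance, the problem is a case of metric data placement. For arbitrary metrics and demands, Baev, Rajaraman and Swamy \cite{brs} give a 10-approximation, and Etesami \cite{ete26} recently reached $1+2e$. The ratio 3 is known for equally popular files \cite{ete20}. Exact algorithms exist for ultrametrics \cite{kpr}, for few caches \cite{ps}, and for trees with uniform demands and unit caches \cite{pc}. We know of no earlier polynomial-time approximation scheme (PTAS) for unbounded numbers of helpers and files, even in the plane with delay equal to distance.

Our reduction to trees follows the use of random hierarchical decompositions for clustering \cite{arr,talwar}. The closest work is that of Cohen-Addad, Feldmann and Saulpic \cite{cfs}, who repair badly cut neighborhoods by opening facilities of an approximate solution. In caching, each such repair would evict another file, so we need a decomposition that requires no change to the solution. We assemble it from known ingredients: nested cells that contain a ball around their center \cite{christ}, cells adapted to a measure \cite{dm}, greedy selection of heavy balls \cite{mp}, and shifting \cite{hm}. Tree covers \cite{bfn} also use a constant number of trees, but they preserve each distance in some tree, whereas we need one tree for a whole placement.

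\subsection{Contributions}

Our positive results assume bounded doubling dimension, delays that are nondecreasing in distance, and common popularity up to a bounded number of genres.
\begin{itemize}
\item Minimum delay: If the delays grow with a bounded exponent, there is a deterministic PTAS with exact cache capacities (Theorem~\ref{thm:delay}). This is our main result.
\item Maximum saving: With no bound on the exponent, we achieve a $1-\epsilon$ fraction of the optimal saving of the network dilated by $1+\epsilon$ (Theorem~\ref{thm:saving}). For equal disks and a uniform user density in the plane, no dilation is needed (Corollary~\ref{cor:area}).
\item Intractability: Unless P $=$ NP, there is no PTAS for the delay if the dimension, the exponent or the number of genres is unbounded, and no PTAS for the undilated saving in $\mathbb{R}^3$ (Theorem~\ref{thm:hard}).
\end{itemize}
The algorithms rest on two new statements. The first is that a constant number of trees of bounded degree preserve, on average, the cost of \emph{every} set of copies of a file within $1+\epsilon$. The second is that an arbitrarily large library can be placed almost optimally on such a tree with polynomially many states per node, with an error that does not grow with the depth.

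\section{Geometric caching model and assumptions}\label{sec:model}

There are $H$ helpers, $U$ users and $F$ files of equal size. Helper $h$ can hold $M_h$ files, where $1\le M_h\le F$. A \emph{placement} $\Xm$ specifies for each file $f$ the set $S_f$ of helpers that hold it, and helper $h$ belongs to at most $M_h$ of these sets.

\emph{Geometry.} The positions of the helpers and users form a finite metric space $(V,d)$ with doubling constant at most $\lambda$, an integer (see Appendix~\ref{app}). Positions may coincide. Subsets of $\mathbb{R}^n$ have $\lambda=2^{O(n)}$.

\emph{Delays.} User $u$ has BS delay $\omega_{0,u}$ and a nondecreasing \emph{delay law} $g_u:[0,\infty)\to[0,\omega_{0,u}]$. Its delay from helper $h$ is $\omega_{h,u}=g_u(d(u,h))$, so an absent link is represented by the value $\omega_{0,u}$. We set $d(u,\emptyset)=\infty$ and $g_u(\infty)=\omega_{0,u}$. The laws have \emph{exponent} $\alpha$ if
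\begin{equation}\label{eq:exponent}
g_u(\theta r)\le\theta^\alpha g_u(r)\qquad\text{for all }u,\ \theta\ge1,\ r\ge0 .
\end{equation}
An example is the reciprocal of the Shannon rate under path loss, capped by the BS delay:
\[
g_u(r)=\min\Big\{\omega_{0,u},\ \frac{1}{\log(1+\mathrm{SNR}_u\,r^{-\alpha})}\Big\}.
\]
Here (\ref{eq:exponent}) follows from the concavity of the logarithm. Different users may have different laws, and the ratio of the largest to the smallest delay is not restricted.

\emph{Demands.} The library is divided into $G$ nonempty \emph{genres}. User $u$ requests file $f$ of genre $\gamma$ with probability $P_{u,f}=\nu_{u,\gamma}P_f$, where $\nu_{u,\gamma},P_f\ge0$. The demand model of \cite{femto} is the case $G=1$, and $G=F$ allows arbitrary demands.

For $\theta\ge1$, define
\[
\bar D_\theta(\Xm)=\sum_{u,f}P_{u,f}\,g_u\big(\theta\,d(u,S_f)\big),\qquad
\Psi_\theta(\Xm)=\sum_{u,f}P_{u,f}\,\omega_{0,u}-\bar D_\theta(\Xm).
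\]
The \emph{delay} is $\bar D=\bar D_1$ and the \emph{saving} is $\Psi=\Psi_1$. A subscript $\theta>1$ refers to the network with all distances multiplied by $\theta$. The input lists the distances (or Euclidean coordinates), the cache sizes, and the numbers $\omega_{h,u}$, $\omega_{0,u}$, $\nu_{u,\gamma}$ and $P_f$, all rational. We write $N$ for its length.

\section{Computational intractability}

We first show what cannot be achieved. All instances below have $M_h=1$.

\begin{theorem}\label{thm:hard}
\mbox{}
\begin{enumerate}
\item In the plane, with $G=1$ and $\alpha=2$, minimizing $\bar D$ exactly is NP-hard. Without (\ref{eq:exponent}), it is NP-hard to approximate within any factor.
\item In general metrics, with $G=1$ and $\alpha=1$, minimizing $\bar D$ is APX-hard.
\item On the line, with $\alpha=1$ and $G$ unbounded, minimizing $\bar D$ is APX-hard.
\item In $\mathbb{R}^3$, with $G=1$ and arbitrary nondecreasing laws, maximizing $\Psi$ is APX-hard.
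\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The known results that we reduce from are stated in Appendix~\ref{app}. Filling an empty cache never hurts, so we assume that all caches are full.

1) Take a grid drawing of a planar graph of maximum degree 4 and scale it by 2. Number the integer points along each edge $0,1,\dots,2m$. Put one helper at every even point, shared among the edges at a vertex. Put one helper at point 1 and two at every other odd point. Put a user of radius $\rho_u=1$ at point 1, and a user of radius $\rho_u=1/2$ midway between points $j$ and $j+1$ for $2\le j<2m$. Each user has exactly three helpers within $\rho_u$, and all others are at distance at least $\sqrt2\rho_u$.

Let there be three equally popular files. If every user finds all three within its radius, then points $2,4,\dots,2m$ hold the same file and point 0 holds a different one. Conversely, every proper 3-coloring extends to such a placement. With $g_u(r)=\min\{2,\max\{1,(r/\rho_u)^2\}\}$ and $\omega_{0,u}=2$, the optimum is $U$ exactly when the graph is 3-colorable. With delay 0 up to $\rho_u$, and delay 1 beyond it and from the BS, the optimum is 0 exactly when the graph is 3-colorable.

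2) Take a connected Max-Cut instance with $m$ edges and subdivide each edge. The old vertices are helpers, the new ones are users, and $d$ is the shortest-path metric. Use two equally popular files, $g_u(r)=\min\{r,3\}$ and $\omega_{0,u}=3$. A placement that cuts $k$ edges has delay $2m-k$. The maximum cut is at least $m/2$, so a PTAS for the delay would give one for Max-Cut.

3) Take a graph with $n$ vertices and maximum degree 3, and color its edges properly with colors $1,\dots,4$. For $j=1,\dots,7$, \emph{site} $j$ consists of helpers at distinct points of $[j,j+0.1]$. An edge of color $i$ gives a helper at site $2i-1$, \emph{owned} by both endpoints. Add helpers with a single owner until every vertex owns one helper at each site. There is a file for every vertex and a filler file for every helper.

Each user requests one file. A user of weight $w$ and radius $\rho$ has the law $w\min\{2,\max\{1,r/\rho\}\}$ and BS delay $2w$. At each helper, put a user of weight 9 for its filler file and, for each owner, a user for the owner's file. The latter has weight 7 at odd sites and 6 at even sites. The radius of all these users is half the minimum distance between helpers. Finally, for each vertex and each $j\le6$, put a \emph{bridge} user for its file at $j+1/2$, with weight 9 and radius $0.7$. A user of weight $w$ pays $w$ if its file is within its radius and $2w$ otherwise. A bridge user reaches exactly sites $j$ and $j+1$.

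We may assume that a helper holds either a vertex file or its own filler. The delay is then a constant $C=O(n)$ plus a charge for each vertex. The vertex pays 2 for each copy of its file at an owned helper of an odd site, 3 for each copy at an owned helper of an even site, 9 for any other copy, and 9 for each unserved bridge user. A charge below 9 therefore requires owned helpers that form a vertex cover of the path $1,\dots,7$. The only cover with three sites is $\{2,4,6\}$, which costs 9 and is always available. The only cheaper cover is $\{1,3,5,7\}$, which costs 8. A set $I$ of vertices can all use it exactly when $I$ is independent. So an independent set $I$ gives delay $C+9n-|I|$, and a placement of delay $C+9n-k$ gives an independent set of size at least $k$. The maximum independent set has size at least $n/4$, and the claim follows.

4) We use a classical property of the moment curve. Given a Max-Cut instance on $\{1,\dots,n\}$ with $m$ edges, put helper $t$ at $(t,t^2,t^3)$. For an edge $\{i,j\}$, let $s=i+j$ and $p=ij$. The polynomial
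\[
(t^2-st+p)^2\,(t^2+2st+1+3s^2-2p)
\]
equals $t^6+t^4$ plus terms of degree at most 3. Hence it can be written as $\|(t,t^2,t^3)-z\|^2-r^2$ for a rational point $z$. It vanishes at $i$ and $j$ and is positive at all other positive integers. Put a user at $z$, with delay 0 up to distance $r$ and delay 1 otherwise. This user reaches only helpers $i$ and $j$. With two equally popular files, a cut of size $k$ has saving $(m+k)/2$, and we conclude as in part 2.
\end{IEEEproof}

\section{Computationally efficient approximations}

We now state the main results.

\begin{theorem}\label{thm:delay}
Fix $\lambda$, $G$, $\alpha$ and $\epsilon\in(0,1)$. There is a deterministic algorithm that, given an instance with doubling constant at most $\lambda$, $G$ genres and delay laws of exponent $\alpha$, returns a placement $\Xm$ with
\[
\bar D(\Xm)\le(1+\epsilon)\min_{\Xm'}\bar D(\Xm').
\]
It runs in time $(F+1)^{\kappa}N^{O(1)}$, where $\kappa$ depends only on $\lambda$, $G$, $\alpha$ and $\epsilon$.
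\end{theorem}

\begin{theorem}\label{thm:saving}
Fix $\lambda$, $G$ and $\epsilon\in(0,1)$. There is a deterministic algorithm that, given an instance with doubling constant at most $\lambda$, $G$ genres and arbitrary nondecreasing delay laws, returns a placement $\Xm$ with
\[
\Psi(\Xm)\ge(1-\epsilon)\max_{\Xm'}\Psi_{1+\epsilon}(\Xm').
\]
It runs in time $(F+1)^{\kappa}N^{O(1)}$, where $\kappa$ depends only on $\lambda$, $G$ and $\epsilon$.
\end{theorem}

Replace helper $h$ by $M_h$ \emph{slots} at its position. An \emph{assignment} $\sigma$ puts one file in each slot, and from now on $S_f=\sigma^{-1}(f)$. Every assignment gives a feasible placement, and every placement with full caches arises in this way. For a genre $\gamma$ and a set $S$ of slots, let
\[
c^\gamma_\theta(S)=\sum_u\nu_{u,\gamma}\,g_u\big(\theta\,d(u,S)\big),\qquad W^\gamma=c^\gamma_1(\emptyset).
\]
Then $\bar D_\theta=\sum_fP_f\,c_\theta^{\gamma(f)}(S_f)$, where $\gamma(f)$ is the genre of $f$. We omit the superscript when the genre is fixed.

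\subsection{Reduction to trees}

\begin{definition}
A \emph{tree model} is a rooted tree whose leaves are the slots, together with a family of \emph{tests} for each genre. We identify a node with the set of slots below it. A test has a nonnegative weight, is attached to an internal node, and is a union of children of that node, possibly empty. A set $S$ \emph{misses} a test if the two are disjoint, and $\tau^\gamma(S)$ is the total weight of the tests of genre $\gamma$ that $S$ misses. The \emph{degree} of the model is the largest number of children of a node. \hfill$\lozenge$
\end{definition}

\begin{theorem}\label{thm:trees}
There are constants $\Lambda$ and $K$, depending only on $\lambda$ and $G$, with the following property. For every $\eta\in(0,1]$ there is $L=L(\eta,\lambda,G)$ such that one can construct, in time $LN^{O(1)}$, a list of at most $L$ tree models of degree at most $L$. For every genre and every set $S$ of slots, each model satisfies $\tau(S)\ge c_1(S)$ and $\tau(\emptyset)=W$, and the average over the list satisfies
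\begin{equation}\label{eq:trees}
\EE\,\tau(S)\le c_{1+\eta}(S)+\eta\min\big\{W-c_{1+\eta}(S),\ \Lambda\,c_K(S)\big\}.
\end{equation}
\end{theorem}

We will write the cost as a weighted count of balls that contain no slot of $S$. Most balls fit inside a cell of comparable size. A ball that does not is replaced by a smaller cell inside it, located where the user weight is concentrated. If $S$ misses that cell, the users there already pay for it.

Choose an integer $t\ge1$ with $2^{1-t}\le\eta$, and set
\[
B=400G^2\lambda^3,\qquad \ell=2^{t+1}t,\qquad R_i=B^i,\qquad s_i=\frac{R_i}{32G},
\]
\[
\Lambda=\lambda^{\lceil\log_2 64G\rceil},\qquad K=128GB .
\]
Choose the unit of length so that distinct positions are more than $4B$ apart.

\emph{Ranges.} Fix a genre $\gamma$. Let $r_1<\dots<r_n$ be the distinct distances from user $u$ to the slots. For $2\le j\le n$, define the \emph{range} $e=(u,r_j)$, with
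\[
w_e=\nu_{u,\gamma}\big(g_u(r_j)-g_u(r_{j-1})\big),\qquad A_e=\{x:d(u,x)<r_j\}.
\]
Let $w_-$ be the sum over the users of $\nu_{u,\gamma}g_u(r_1)$, and let $w_+=W-w_--\sum_ew_e\ge0$. For nonempty $S$ and $\theta\ge1$, telescoping gives
\begin{equation}\label{eq:layer}
w_-+\sum_{e=(u,r):\ r\le\theta d(u,S)}w_e\ \le\ c_\theta(S),
\end{equation}
with equality for $\theta=1$. In that case the sum is over the ranges with $A_e\cap S=\emptyset$. The \emph{level} of the range $(u,r)$ is the integer $i\ge1$ with $4R_i<r\le4R_{i+1}$.

\emph{Centers.} Let $\mu_i(u)$ be the total weight of the ranges of $u$ of level $i$. For $p\in V$, let $m_i(p)$ be the sum of $\mu_i(u)$ over the users within distance $s_i$ of $p$. Scan $V$ in order of nonincreasing $m_i$, and keep a point if it is more than $R_i$ away from all points kept so far. The kept points form the set $Z_i^\gamma$ of \emph{centers}. For each user $u$, fix a center $q_i(u)\in Z_i^\gamma$ with $d(u,q_i(u))\le R_i$ and $m_i(q_i(u))\ge m_i(u)$. Then
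\begin{equation}\label{eq:heavy}
\sum_{u:\ q_i(u)=q}\mu_i(u)\le\Lambda\,m_i(q).
\end{equation}
Indeed, these users are covered by $\Lambda$ balls of radius $s_i/2$. If one of the balls contains such a user $u$, it lies within distance $s_i$ of $u$, so its $\mu_i$-weight is at most $m_i(u)\le m_i(q)$.

Now take the level-$i$ centers of all genres together. Link two of them if they are within $R_i/(2G)$, and call the connected components \emph{groups}. A connected set of $G+1$ centers would have diameter at most $R_i/2$ and contain two centers of one genre, which is impossible. So a group has at most $G$ centers and diameter at most $R_i/2$. Nothing so far is random.

\emph{Cells.} Draw $\xi_0,\dots,\xi_{t-1}$ independently and uniformly from $\{0,\dots,B-1\}$, and put
\[
\rho_i=R_i+\xi_{i\bmod t}\,R_{i-1}\in[R_i,2R_i].
\]
At level $i\ge1$, give each point of $V$ a \emph{label}. If the point is within $\rho_i/(8G)$ of a center, its label is the group of that center. This is unambiguous, because any two such centers are linked. Otherwise its label is the group of the first center, in a fixed order, within distance $\rho_i$.

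We define nested partitions of the slots into \emph{cells}. At levels $i\le0$, a cell consists of the slots at one position. For $i\ge1$, pick a representative slot in each cell of level $i-1$, and merge the cells whose representatives have the same level-$i$ label. For a center $q$, let $C_i(q)$ be the cell labeled by its group, or $\emptyset$ if there is none.

\begin{lemma}\label{lem:cells}
For $i\ge1$ the following hold.
\begin{enumerate}
\item Every slot of $C_i(q)$ is within $3R_i$ of $q$. In particular, cells of level $i$ have diameter at most $6R_i$.
\item $C_i(q)$ contains every slot within $2s_i$ of $q$.
\item For a range $e$ of level $i$, the set $A_e$ lies in one cell of level $i+t+1$ with probability at least $1-2^{-t}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part 1 follows by induction from $6R_{i-1}+2R_i+R_i/2\le3R_i$. For part 2, the representative of such a slot is within $2s_i+6R_{i-1}\le4s_i\le\rho_i/(8G)$ of $q$.

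For part 3, let $e=(u,r)$ and $i+2\le j\le i+t+1$. The representatives of the level-$(j-1)$ cells that meet $A_e$ are within $10R_{j-1}$ of $u$. They all receive the label of $u$ unless, for some level-$j$ center $q$, the distance $d(u,q)$ is within $10R_{j-1}$ of $\rho_j$ or of $\rho_j/(8G)$. Only centers within $4R_j$ of $u$ can cause this, and there are at most $G\lambda^3$ of them. Each excludes at most $21+(160G+1)\le182G$ of the $B$ values of $\rho_j$. So $\rho_j$ is excluded with probability less than $1/2$. The excluded values are not random, and the $t$ radii in question are independent. If one radius is not excluded, $A_e$ lies in one cell at that level and at all higher levels.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:trees}]
Draw a uniform residue modulo $\ell$, independently of the radii, and \emph{retain} the levels with that residue. The nodes of the tree are the cells of the retained levels, from the last one that is at most 0 to the first positive one with $R_i\ge2G\,\mathrm{diam}(V)$. At the latter level there is one group and hence one cell, the root. Below each cell of the bottom level, hang a binary tree on its slots. By Lemma~\ref{lem:cells} and the packing bound of Appendix~\ref{app}, the degree is at most $\max\{2,G\lambda^{\lceil\log_2 8B^\ell\rceil}\}$. There are $\ell B^t$ equally likely outcomes and polynomially many levels, so all the trees can be constructed in the stated time.

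Fix a genre. Attach to the root the empty test, with weight $w_-$, and the test consisting of all slots, with weight $w_+$. Each range $e=(u,r)$ gives one further test $T_e$ of weight $w_e$. Let $i$ be the level of $e$, and let $j$ be the retained level with $j\le i<j+\ell$. Both $j$ and $j+\ell$ occur in the tree. Call $e$ \emph{good} if $j\le i-t$, $j+\ell\ge i+t+1$, and $A_e$ lies in one cell of level $i+t+1$. A range is bad with probability at most $2t/\ell+2^{-t}\le\eta$.
\begin{itemize}
\item If $e$ is good, $T_e$ is the union of the level-$j$ cells contained in $A_e$.
\item If $e$ is bad, $T_e=C_i(q_i(u))$.
\end{itemize}
In both cases $T_e$ is a union of children of one node of level $j+\ell$, and we attach it there. Also $T_e\subseteq A_e$, since in the bad case its slots are within $4R_i<r$ of $u$. Hence $\tau(S)\ge c_1(S)$. Clearly $\tau(\emptyset)=W$, so it remains to prove (\ref{eq:trees}) for nonempty $S$.

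If $e$ is good, the level-$j$ cells have diameter at most $6B^{-t}R_i\le2^{-t}r$. So $T_e$ contains every slot at distance less than $(1-2^{-t})r$ from $u$, and $S$ can miss it only if $r\le(1+\eta)d(u,S)$. Let $\hat c\le c_{1+\eta}(S)$ be the left side of (\ref{eq:layer}) for $\theta=1+\eta$. Every missed test not counted in $\hat c$ comes from a bad range. Therefore
\[
\EE\,\tau(S)\le\hat c+\eta(W-\hat c)\le c_{1+\eta}(S)+\eta\big(W-c_{1+\eta}(S)\big).
\]

For the second bound, suppose that $S$ misses the test of a bad range $(u,r)$ of level $i$. Then $d(q_i(u),S)>2s_i$ by Lemma~\ref{lem:cells}, and this condition is not random. By (\ref{eq:heavy}), the expected weight of such tests is at most
\[
\eta\Lambda\sum_i\ \sum_{q\in Z_i^\gamma:\ d(q,S)>2s_i}m_i(q)\ \le\ \eta\Lambda\sum_i\ \sum_{u:\ d(u,S)>s_i}\mu_i(u).
\]
Here we used that the balls of radius $s_i$ around the centers of one genre are disjoint. Each range $(u,r)$ counted on the right has $r\le4R_{i+1}=Ks_i<Kd(u,S)$. By (\ref{eq:layer}), the right side is at most $\eta\Lambda c_K(S)$.
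\end{IEEEproof}

\subsection{Optimal placements on a tree}

In a tree model, the \emph{cost} of an assignment is $\sum_fP_f\,\tau^{\gamma(f)}(S_f)$. Its \emph{saving} is $\sum_fP_f\,\tau^{\gamma(f)}(\emptyset)$ minus its cost. This subsection and the next two prove the following result.

\begin{theorem}\label{thm:dp}
Let $\epsilon\in(0,1)$. Given a tree model of degree $L$ with $G$ genres, one can find an assignment whose cost is at most $1+\epsilon$ times the minimum, and an assignment whose saving is at least $1-\epsilon$ times the maximum. The running time is $(F+1)^{O(GL/\epsilon^2)}$ times a polynomial in the input length.
\end{theorem}

Until further notice, fix one genre and the set $Y$ of slots that hold its files. Number its files $1,\dots,F$ so that $P_1\ge\dots\ge P_F$. Let $\tau_v(S)$ be the weight of the missed tests attached in the subtree of $v$, and put
\[
W_v=\tau_v(\emptyset),\qquad b_v(x)=\tau_v(\{x\}),\qquad a_v(x)=W_v-b_v(x)\qquad(x\in v).
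\]
These quantities vanish at leaves and are nondecreasing along a path to the root. A test attached outside the subtree of $v$ either contains $v$ or is disjoint from it. Consequently,
\begin{equation}\label{eq:module}
\tau(S)-\tau(S')=\tau_v(S)-\tau_v(S')
\end{equation}
whenever $S$ and $S'$ both meet $v$ and agree outside $v$. In particular, with $b(x)=\tau(\{x\})$, the offset $o_v=b(x)-b_v(x)$ is the same for all $x\in v$. Order the slots by nondecreasing $b(x)$, breaking ties in a fixed way.

\begin{lemma}\label{lem:normal}
Let $\sigma$ be the lexicographically first assignment of minimum cost on $Y$. For an internal node $v$, let $k_v$ be the largest $k$ such that files $1,\dots,k$ all occur in $v$. Then the files numbered above $k_v$ occur at most once in $v$, and they increase along the slot order. At the root, no such file occurs.
\end{lemma}

\begin{IEEEproof}
Let $x\in v$ hold $f>k_v$. File $k_v+1$ is absent from $v$, so $f>k_v+1$. Overwriting $x$ with $k_v+1$ lowers $\tau(S_{k_v+1})$ by at least $a_v(x)$. If $f$ has another copy in $v$, or if $v$ is the root, it raises $\tau(S_f)$ by at most $a_v(x)$. The cost then does not increase, and the assignment becomes lexicographically smaller, a contradiction.

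Next, suppose that $x$ precedes $x'$ in $v$ and $\sigma(x)>\sigma(x')>k_v$. By (\ref{eq:module}), exchanging their contents changes the cost by $(P_{\sigma(x')}-P_{\sigma(x)})(b_v(x)-b_v(x'))\le0$. This is again a contradiction.
\end{IEEEproof}

Thus a subtree holds a prefix of the library and offers its remaining slots, in order, to its ancestors. We describe assignments of this form as follows.

\begin{definition}
A \emph{plan} gives each node $v$ an integer $k_v\ge0$ and a list $Q_v$ of slots of $v$, with $k_v+|Q_v|\le F$. At a leaf $x$ we have $k_x=0$, and the list is $(x)$ if $x\in Y$ and empty otherwise. An internal node $v$ has $k_v\ge k_y$ for each child $y$. It consumes the lists of its children completely, from the front, in steps $f=1,\dots,k_v+|Q_v|$.
\begin{itemize}
\item If $f\le k_v$, it chooses a nonempty set $J_{v,f}$ of children that includes every child $y$ with $k_y\ge f$. For each other child $y\in J_{v,f}$, it \emph{stores} $f$ in the next slot of $Q_y$.
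\item If $f>k_v$, it chooses one child $y$ and \emph{forwards} the next slot $x$ of $Q_y$ to the end of $Q_v$. We call $\sigma_v(x)=f$ the \emph{provisional file} of $x$ at $v$.
\end{itemize}
The list of the root is empty. \hfill$\lozenge$
\end{definition}

A plan defines an assignment $\sigma$ on $Y$. By induction from the leaves, the files held in $v\setminus Q_v$ are exactly $1,\dots,k_v$. By induction from the root, the files held in $Q_v$ exceed $k_v$ and increase strictly along the list. Hence
\begin{equation}\label{eq:provisional}
\sigma(x)\ge\sigma_v(x)\qquad(x\in Q_v),
\end{equation}
and $J_{v,f}$ is exactly the set of children of $v$ that hold $f$. Conversely, the assignment of Lemma~\ref{lem:normal} comes from a plan: let $Q_v$ list, in slot order, the slots of $v$ whose files exceed $k_v$. We call this plan \emph{canonical}.

Let $y(x)$ be the highest node whose list contains $x$. Let $\phi_v(J)$ be the weight of the tests attached to $v$ that contain no child in $J$. Expanding each $\tau(S_f)$ from the root through the nodes with $k_v\ge f$ gives
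\begin{equation}\label{eq:cost}
\cost=\Phi+\sum_{x\in Y}P_{\sigma(x)}\,b_{y(x)}(x),
\end{equation}
where
\[
\Phi=W_{\rm root}\sum_{f>k_{\rm root}}P_f+\sum_v\sum_{f\le k_v}P_f\Big(\phi_v(J_{v,f})+\sum_{y\notin J_{v,f}}W_y\Big)\ \ge0
\]
and the last sum is over children of $v$.

\subsection{Minimizing the cost on a tree}\label{sec:min}

To evaluate (\ref{eq:cost}), a dynamic program would have to remember $b(x)$ for every slot in a list. We round these values down, more coarsely at higher nodes. This alone could erase most of the cost of a slot with $b_v(x)\ll W_v$. For such a slot we pay for the erased part immediately, at the popularity of its provisional file.

Fix a rational $\delta\in(0,1/16]$. If $W_v>0$, let $\Delta_v$ be the largest integer power of 2 that is at most $\delta W_v$, and let $\beta_v(x)$ be $b(x)$ rounded down to a multiple of $\Delta_v$. If $W_v=0$, let $\Delta_v=0$ and $\beta_v(x)=b(x)$. Since $b(x)\in[o_v,o_v+W_v]$, the function $\beta_v$ takes at most $2/\delta+2$ values on $v$.

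If $y$ is the child of $v$ that contains $x$, then $\beta_y(x)$ determines $\beta_v(x)$. The amount erased at $v$ is
\[
\iota_v(x)=\beta_y(x)-\beta_v(x)\ge0,
\]
and it is positive only if $\Delta_v>\Delta_y$. The amounts erased on the path from $x$ up to $v$ sum to $b(x)-\beta_v(x)\le\Delta_v$.

Call $x$ \emph{low} at $v$ if $\beta_v(x)-o_v\le W_v/8$, and \emph{high} otherwise. Then
\begin{equation}\label{eq:low}
x\text{ low}\ \Rightarrow\ b_v(x)\le W_v/4,\qquad\qquad x\text{ high}\ \Rightarrow\ \Delta_v\le8\delta\,b_v(x).
\end{equation}
The \emph{estimate} of a plan is
\begin{equation}\label{eq:est}
\est=\Phi+\sum_{x\in Y}P_{\sigma(x)}\big(\beta_{y(x)}(x)-o_{y(x)}\big)+\sum_v\ \sum_{x\in Q_v\text{ low at }v}P_{\sigma_v(x)}\,\iota_v(x),
\end{equation}
where sums over $v$ run over internal nodes. Call $v$ \emph{active} if some $x\in v$ is low at $v$ and has $\iota_v(x)>0$. The next lemma keeps the error independent of the depth.

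\begin{lemma}\label{lem:active}
For every node $z$, the sum of $W_v$ over the active nodes $v$ in the subtree of $z$ is at most $8W_z$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be active because of $x$. By (\ref{eq:low}), the tests in the subtree of $v$ that contain $x$ weigh at least $3W_v/4$. They are all attached to the path from $x$ to $v$. The nodes $p$ of this path with $W_p\le W_v/2$ form a bottom segment, whose tests weigh at most $W_v/2$ in total. So the path nodes with $W_p>W_v/2$ carry tests of weight at least $W_v/4$. We say that $v$ \emph{charges} these nodes.

Suppose that $p$ is charged by a strict ancestor $v$, and let $y$ be the child of $v$ toward $p$. Then
\[
\Delta_p\le\Delta_y<\Delta_v\le\delta W_v<2\delta W_p<4\Delta_p .
\]
Hence $\Delta_y=\Delta_p$, and $v$ is the first ancestor of $p$ at which $\Delta$ increases. So each node is charged at most twice: once by itself and once by an ancestor. Summing gives $\sum_vW_v/4\le2W_z$.
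\end{IEEEproof}

\begin{lemma}\label{lem:est}
Every plan satisfies $|\est-\cost|\le8\delta\cdot\cost$.
\end{lemma}

\begin{IEEEproof}
Comparing (\ref{eq:cost}) and (\ref{eq:est}) gives $\est-\cost=E^+-E^-$, where
\[
E^+=\sum_v\sum_{x\in Q_v\text{ low}}\big(P_{\sigma_v(x)}-P_{\sigma(x)}\big)\iota_v(x),\qquad
E^-=\sum_v\sum_{x\in Q_v\text{ high}}P_{\sigma(x)}\,\iota_v(x).
\]
Both are nonnegative, the first by (\ref{eq:provisional}). It suffices to bound each by $8\delta\cdot\cost$.

Fix $x$, and let $v$ be the highest node at which $x$ contributes to $E^-$. By (\ref{eq:low}), its total contribution is at most $P_{\sigma(x)}\Delta_v\le8\delta P_{\sigma(x)}b_{y(x)}(x)$. Summing over $x$ and using (\ref{eq:cost}) bounds $E^-$.

By (\ref{eq:provisional}), all the differences $P_{\sigma_v(x)}-P_{\sigma(x)}$ with $x\in Q_v$ are nonnegative. Their sum is at most
\[
\sum_{f>k_v}P_f-\sum_{x\in Q_v}P_{\sigma(x)}=\sum_{f:\ S_f\cap v=\emptyset}P_f .
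\]
Only active nodes contribute to $E^+$, and $\iota_v(x)\le\delta W_v$. Therefore
\[
E^+\le\delta\sum_fP_f\sum_{v\text{ active}:\ S_f\cap v=\emptyset}W_v .
\]
For each $f$, apply Lemma~\ref{lem:active} to the maximal nodes disjoint from $S_f$. Their subtrees are disjoint, and $S_f$ misses every test in them. So the inner sum is at most $8\tau(S_f)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dp} for the cost]
Call a plan \emph{sorted} if $\beta_v$ is nondecreasing along $Q_v$ for every $v$. The canonical plan is sorted. The \emph{state} of $v$ consists of $k_v$ and the sequence of values of $\beta_v$ along $Q_v$. A sorted sequence is determined by its multiplicities, so a node has at most $(F+1)^{2/\delta+3}$ states.

Fix the states of $v$ and of its children. The contribution of a storing step to (\ref{eq:est}) depends only on $f$, on $J_{v,f}$, and on the values $\beta_y$ of the slots consumed. A forwarding step is allowed if the next value in the child's sequence rounds to the next value required by the state of $v$. Its contribution depends only on $f$ and these two values. The cheapest sequence of steps is therefore a shortest path in an acyclic graph, whose vertices record $f$ and the number of slots consumed from each child. This graph has at most $(F+1)^{L+1}$ vertices, each with at most $2^L$ outgoing edges. The one remaining term of (\ref{eq:est}) depends only on $k_{\rm root}$. Dynamic programming from the leaves thus finds a sorted plan of minimum estimate.

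We now release the genre and the set $Y$. The quantities $\beta_v$ and $o_v$ of a genre do not depend on $Y$. Run the dynamic program on $G$-tuples of states, adding the contributions of the genres, and require exactly one of the $G$ lists to be nonempty at each leaf. This minimizes the total estimate over all divisions of the slots among the genres and all sorted plans. One candidate is the division of an optimal assignment, with its canonical plans. By Lemma~\ref{lem:est}, the output costs at most $(1+8\delta)/(1-8\delta)$ times the minimum. This is at most $1+\epsilon$ for $\delta=1/\lceil32/\epsilon\rceil$.
\end{IEEEproof}

\subsection{Maximizing the saving on a tree}

An error that is small relative to the cost may be large relative to the saving, so the saving needs a different state.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dp} for the saving]
Let $\delta=1/\lceil2/\epsilon\rceil$. Round every positive $P_f$ down to an integer power of $1+\delta$, which loses a factor of at most $1+\delta$. Again fix a genre and its slots $Y$. A \emph{tagged plan} gives each $x\in Q_v$ a tag
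\[
\pi_v(x)\in\{0\}\cup\{P_f:\ f>k_v,\ P_f\ge\delta P_{k_v+1}\}.
\]
Tags must be nonincreasing along each list and must not decrease when a slot is forwarded. When $f$ is stored in a slot $x$ from $Q_y$, we require $\pi_y(x)\le P_f$. Hence $\pi_v(x)\le P_{\sigma(x)}$ always.

Let $a'_v(x)$ be the weight of the tests attached to $v$ itself that contain $x$. It depends only on which child contains $x$, and its sum along the path from $x$ to $y$ is $a_y(x)$. By (\ref{eq:cost}),
\[
\est'=\Phi+\sum_{x\in Y}P_{\sigma(x)}W_{y(x)}-\sum_v\sum_{x\in Q_v}\pi_v(x)\,a'_v(x)\ \ge\ \cost .
\]
Let the state of $v$ be $k_v$ together with its sequence of tags. Given $k_v$, there are at most $2+\log_{1+\delta}(1/\delta)$ possible tags. So the dynamic program of Section~\ref{sec:min} minimizes the sum of $\est'$ over the genres in the stated time.

Tag the canonical plan by $\pi_v(x)=P_{\sigma(x)}$ if $P_{\sigma(x)}\ge\delta P_{k_v+1}$, and by 0 otherwise. This is admissible, because $\sigma$ increases along each list and $k_v$ is nondecreasing toward the root. For a slot $x$, let $v$ be the highest internal node with $x\in Q_v$ and $P_{\sigma(x)}<\delta P_{k_v+1}$. If there is none, $x$ contributes nothing to $\est'-\cost$. Otherwise it contributes
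\[
P_{\sigma(x)}a_v(x)\le\delta P_{k_v+1}a_v(x)\le\delta P_{\sigma(x)}\big(\tau(S_{\sigma(x)}\setminus\{x\})-\tau(S_{\sigma(x)})\big).
\]
The last inequality holds because overwriting $x$ with the absent file $k_v+1$ cannot improve an optimal assignment. The difference in parentheses is the weight of the tests that meet $S_{\sigma(x)}$ in $x$ alone. Summing over $x$ shows that $\est'-\cost$ is at most $\delta$ times the saving. The output therefore achieves a fraction $(1-\delta)/(1+\delta)\ge1-\epsilon$ of the maximum saving.
\end{IEEEproof}

\subsection{Proofs of the main results}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:delay}]
By (\ref{eq:exponent}), $c_\theta\le\theta^\alpha c_1$. Since $\Lambda$ and $K$ do not depend on $\eta$, we can choose $\eta$ so that $(1+\eta)^\alpha+\eta\Lambda K^\alpha\le1+\epsilon/3$. Apply (\ref{eq:trees}) to the sets $S_f$ of an optimal assignment and sum with weights $P_f$. It follows that, in some tree model, this assignment costs at most $1+\epsilon/3$ times its delay.

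Run the algorithm of Theorem~\ref{thm:dp} with accuracy $\epsilon/3$ on every model, and return the placement of smallest delay. The delay of an assignment never exceeds its cost in a model. So the ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:saving}]
Take $\eta=\epsilon/2$. By (\ref{eq:trees}), the saving of any assignment, averaged over the models, is at least $(1-\eta)\Psi_{1+\eta}\ge(1-\eta)\Psi_{1+\epsilon}$. Its saving in a model never exceeds $\Psi$. Apply Theorem~\ref{thm:dp} with accuracy $\epsilon/2$ to every model and return the best placement.
\end{IEEEproof}

The dilation can be removed when the users are spread uniformly over the plane and all helpers have the same range. The hit probability is then proportional to the objective below.

\begin{corollary}\label{cor:area}
For helpers at arbitrary positions in the plane, with arbitrary cache sizes and one popularity distribution, there is a PTAS for maximizing the sum over $f$ of $P_f$ times the area within distance 1 of $S_f$.
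\end{corollary}

\begin{IEEEproof}
For a small rational $\eta$, put a user at each point of $\eta\mathbb{Z}^2$ within distance 1 of a helper. Its delay is 0 up to distance $1-\eta$, and $\eta^2$ beyond that distance and from the BS. The square of side $\eta$ centered at a served user lies within distance 1 of $S_f$, so the area objective is at least $\Psi$.

The squares of the users served in the network dilated by $1+\eta$ cover all points within $1-3\eta$ of $S_f$. This region has at least $(1-3\eta)^2$ times the area of the region within distance 1. To see this, split the larger region by the Voronoi cells of $S_f$ and shrink each piece toward its helper. Theorem~\ref{thm:saving} thus gives the ratio $(1-\eta)(1-3\eta)^2$.
\end{IEEEproof}

\section{Conclusion}

The minimum delay of uncoded FemtoCaching with distance-dependent delays admits a PTAS when the dimension, the path-loss exponent and the number of genres are bounded. Unless P $=$ NP, each of these three bounds is needed.

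The result settles approximability in this model but does not give a practical algorithm. For fixed $\lambda$, $G$ and $\alpha$, our proof gives $\kappa=2^{O(\epsilon^{-1}\log(1/\epsilon))}$ as $\epsilon\to0$. It would be valuable to remove $\epsilon$ from the exponent of $F$. Two other questions remain open. One is whether the dilation in Theorem~\ref{thm:saving} can be removed in the plane for arbitrary user positions. The other concerns delays that depend on the helper as well as on the distance, such as the load-dependent rates simulated in \cite{femto}. Our theorems do not cover these.

\appendices

\section{Basic Definitions}\label{app}

\textit{Doubling metrics:} A metric space has doubling constant at most $\lambda$ if every closed ball can be covered by $\lambda$ closed balls of half its radius. Its doubling dimension is then at most $\log_2\lambda$. Repeated covering gives the \emph{packing bound}: for $k\ge1$, a ball of radius $kr$ contains at most $\lambda^{\lceil\log_2 2k\rceil}$ points whose pairwise distances exceed $r$.

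\textit{Approximation schemes:} A PTAS finds, for every fixed $\epsilon>0$, a solution within a factor $1\pm\epsilon$ of the optimum in polynomial time. An APX-hard problem has no PTAS unless P $=$ NP.

\textit{Results used in Theorem~\ref{thm:hard}:} Deciding whether a planar graph of maximum degree 4 is 3-colorable is NP-complete \cite{gjs}. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths \cite{valiant}. Max-Cut is APX-hard \cite{py}, and so is maximum independent set in graphs of maximum degree 3 \cite{ak}. The edges of a graph of maximum degree 3 can be properly 4-colored in polynomial time \cite{mg}.

\end{document}
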